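# HOW FAR NL-MEANS CAN BE IMPROVED BY CHANGING ITS WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlocal means (NL-means) algorithm was introduced with a claim of asymptotic optimality on stationary images. We determine how close this kind of averaging can come to the Bayes risk. The image is a stationary ergodic field in white Gaussian noise of variance 1. The filter makes one pass over the whole image, with nonnegative weights depending on the difference of two windows. Its risk is taken in the limit of a large image, and both the window and the weights may be tuned to the law of the image. Over all images with Bayes risk at most $\varepsilon$, we compute the worst risk of three families of weights. For the original weights it equals 1, whatever $\varepsilon>0$. For Gaussian weights with a free coefficient at each pixel of the window, it is asymptotic to $\frac9{16}(\log\log\frac1\varepsilon/\log\frac1\varepsilon)^2$ as $\varepsilon\to0$. For arbitrary weights it is $\varepsilon^{\gamma+o(1)}$, with an explicit exponent $\gamma\approx0.506$. This exponent is attained by comparing the central pixels through a Gauss–Hermite quadrature rule.

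**Key words.** image denoising, nonlocal means, neighborhood filters, Bayes risk, lower bounds, Gaussian quadrature

**AMS subject classifications.** 62H35, 62C12

## 1. Introduction.

**1.1. Stationary images and nonlocal averages.** By an *image* we mean a stationary ergodic real field $U$ on $\mathbb Z^2$ with $EU(0)^2<\infty$. One observes $V=U+N$, where $N$ is an independent Gaussian white noise. Grey levels are scaled so that the noise variance is 1. No denoising method has a mean square error below the *Bayes risk*

$$r_*(U)=E\big(U(0)-E[U(0)\mid V]\big)^2 .$$

A *kernel* consists of a finite window $\mathcal N\ni0$ and a bounded measurable function $K:\mathbb R^{\mathcal N}\to[0,\infty)$ which is not zero almost everywhere. On a square $I$, it defines the filter

$$\frac{\sum_{j\in I}K\big(V(j+\mathcal N)-V(i+\mathcal N)\big)\,V(j)}{\sum_{j\in I}K\big(V(j+\mathcal N)-V(i+\mathcal N)\big)} .$$

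As $I$ grows through centered squares, this converges almost surely to $NL_K(V(i+\mathcal N))$, where

$$NL_K(x)=\frac{E[K(V(\mathcal N)-x)\,V(0)]}{E[K(V(\mathcal N)-x)]},\qquad x\in\mathbb R^{\mathcal N}. \tag{1.1}$$

Indeed, the ergodic theorem applies for each fixed $x$. The limit does not depend on finitely many noise values, so Fubini's theorem allows us to substitute $x=V(i+\mathcal N)$. The *risk* of the kernel is

$$r(K,U)=E\big(NL_K(V(\mathcal N))-U(0)\big)^2 .$$

We write $\tilde{\mathcal N}=\mathcal N\setminus\{0\}$ and $x=(x_0,\tilde x)$.

**1.2. Which weights to compare.** The NL-means algorithm of Buades, Coll, and Morel [2] uses

$$K(z)=\exp\Big(-\sum_{t\in\mathcal N}\alpha_tz_t^2\Big) \tag{1.2}$$

with $\alpha_t=G_a(t)/h^2$, where $G_a$ is a centered Gaussian and $h$ is the filtering parameter. The central pixel thus has the largest coefficient. The optimality results [2, Theorems 5.5 and 5.6] concern a variant in which this pixel is omitted from the comparison. Under mixing assumptions, the variant converges to $E[U(0)\mid V(\tilde{\mathcal N})]$, the best estimate that ignores $V(0)$.

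Ignoring $V(0)$ can be very costly: on an image with independent pixels, this estimate is a constant. One may therefore ask whether the original weights, or better ones, come close to $r_*(U)$. We consider three nested families, each with windows of all sizes:

1. $\mathcal K_1$, the kernels (1.2) with $0\le\alpha_t\le\alpha_0$. It contains NL-means for all $a$ and $h$.
2. $\mathcal K_2$, the kernels (1.2) with arbitrary $\alpha_t\ge0$. It also contains the variant without the central pixel.
3. $\mathcal K_3$, all kernels. No symmetry, monotonicity, or product structure is required.

DEFINITION 1.1 (guaranteed risk). *For $j=1,2,3$ and $\varepsilon>0$, set*

$$\mathcal R_j(\varepsilon)=\sup_{U:\ r_*(U)\le\varepsilon}\ \inf_{K\in\mathcal K_j}r(K,U).$$

The kernel is chosen after the image. An asymptotically optimal family would satisfy $\mathcal R_j(\varepsilon)\le\varepsilon$, whereas leaving the noisy image untouched has risk 1.

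**1.3. The result.** Let $\kappa=\log(2+\sqrt3)/\sqrt3$. For $0<g<1$ define

$$f_g(\lambda)=1+\sqrt{1-\lambda^2}-\lambda-\sqrt{g-\lambda^2},\qquad \tau(g)=\min_{0\le\lambda\le\sqrt g}f_g(\lambda). \tag{1.3}$$

The function $\tau$ is positive, continuous, and strictly decreasing. We denote by $\gamma$ the unique solution of

$$\gamma=\kappa\,\tau(\gamma)^2. \tag{1.4}$$

The appendix shows that $0.5<\gamma<0.51$. Numerically, $\gamma\approx0.506$.

THEOREM 1.2. *In the setting of section 1.1, the following hold.*

(i) *$\mathcal R_1(\varepsilon)=1$ for every $\varepsilon>0$.*

(ii) *As $\varepsilon\to0$, $\ \mathcal R_2(\varepsilon)\sim\dfrac9{16}\Big(\dfrac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\Big)^2$.*

(iii) *As $\varepsilon\to0$, $\ \mathcal R_3(\varepsilon)=\varepsilon^{\gamma+o(1)}$.*

*The lower bound in* (i) *already holds for images with a finite range of dependence. Those in* (ii) *and* (iii) *hold for images with independent pixels and with two and three grey levels, respectively.*

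A mixing assumption therefore cannot improve any of the three statements. Changing the weights gains a great deal, but in the worst case the risk remains close to the square root of the Bayes risk.

**1.4. Earlier work.** Maleki, Narayan, and Baraniuk [9] showed that NL-means, in a slightly modified form, misses the minimax rate on images with a sharp edge. Arias-Castro, Salmon, and Willett [1] obtained rates on cartoon and pattern classes. These results concern given forms of weights on deterministic images of increasing resolution. The bias of NL-means was studied on model images by Duval, Aujol, and Gousseau [5], and its attraction toward the noisy reference window by Frosio and Kautz [6].

Closer to our setting, Raphan and Simoncelli [11] related NL-means to an empirical Bayes estimator, which combines the observed window with a nonlocal mean. Gabet, Boursier, and Boyer [7] computed the large sample limit of softmax attention on Gaussian mixtures. They showed that one attention head does not in general represent the Bayes denoiser of a two-component mixture exactly. Smart et al. [13] recover the Bayes estimate for Gaussian priors by iterating such averages. We know of no earlier bound that holds for all windows and all kernels, or that matches an upper bound in terms of the Bayes risk. The tools borrowed from information theory and numerical integration are credited where they are used.

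**1.5. What is not covered.** The image size tends to infinity with the kernel fixed, and the kernel is optimized afterward. We do not treat finite search zones or kernels that vary with the image size. Iterated filters, signed weights, and weights that are not functions of the difference of the windows are also excluded, as are the corrected and blockwise variants in [2, sections 5.4 and 5.5.2]. Our extremal images are synthetic, and we make no claim about typical photographs.

**1.6. Plan of the paper.** Section 2 relates (1.1) to a filter acting on one grey level. Sections 3, 4, and 5 prove the three parts of Theorem 1.2, and section 6 compares them. Throughout, $\phi$ is the standard Gaussian density, and $c,C$ are positive constants that may change from line to line.

## 2. From NL-means to neighborhood filters.

**2.1. Gaussian kernels.** For a kernel (1.2), put $\beta_t=2\alpha_t/(1+2\alpha_t)\in[0,1)$ and

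$$\bar u_\beta(x)=\frac{E[U(0)e^{-H}]}{E[e^{-H}]},\qquad H=\frac12\sum_{t\in\mathcal N}\beta_t(U(t)-x_t)^2 .$$

This is the posterior mean computed with an overestimated noise variance $1/\beta_t$ at pixel $t$. The first identity below is the usual Gaussian mixture computation; compare [7].

LEMMA 2.1. *For $K\in\mathcal K_2$,*

$$NL_K(x)=\beta_0x_0+(1-\beta_0)\bar u_\beta(x), \tag{2.1}$$

$$\beta_0(\bar u_\beta(x)-x_0)^2\le E|U(\mathcal N)-x|^2,\qquad r(K,U)\ge\beta_0^2. \tag{2.2}$$

*Proof.* The function $y\mapsto e^{-\alpha(y-x)^2}\phi(y-u)$ has mass proportional to $e^{-\beta(u-x)^2/2}$ and barycenter $\beta x+(1-\beta)u$. Integrating out the noise in (1.1) gives (2.1).

Weighting by $e^{-H}$ cannot increase the mean of $H$. Together with Jensen's inequality, this gives the first bound in (2.2). For the second, assume $\beta_0>0$. The derivative of $\bar u_\beta$ in $x_0$ is $\beta_0$ times a variance, so $\bar u_\beta$ is nondecreasing in $x_0$. Hence $E[\bar u_\beta(V(\mathcal N))N(0)]\ge0$ and $E[(NL_K-U(0))N(0)]\ge\beta_0$. The Cauchy–Schwarz inequality concludes the proof. ∎

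**2.2. The scalar filter.** Let $\pi$ be a probability on $\mathbb R$ with finite second moment, and let $p=\pi*\phi$. A *profile* is a nonzero positive measure $k$ with $\sup_ak([a,a+1])<\infty$. Set $W(t)=\int\phi(t+s)\,k(ds)$ and

$$T(x)=\frac{\int(x+s)p(x+s)\,k(ds)}{\int p(x+s)\,k(ds)}=\frac{\int[uW(x-u)-W'(x-u)]\,d\pi(u)}{\int W(x-u)\,d\pi(u)} . \tag{2.3}$$

This is the large image limit of a grey-level neighborhood filter [2, section 2.5]. For a grey level of law $\pi$ observed in unit Gaussian noise, $r(k,\pi)$ denotes the risk of $T$ and $r_*(\pi)$ the Bayes risk.

LEMMA 2.2.

(i) *Let $U$ have independent pixels of law $\pi$. Then $r_*(U)=r_*(\pi)$, and $r(K,U)\ge\inf_kr(k,\pi)$ for every kernel. For $K\in\mathcal K_2$, $r(K,U)=r(e^{-\alpha_0s^2}ds,\pi)$.*

(ii) *Suppose that $r(k,\pi)\le A_1+A_2r_*(\pi)$ for all $\pi$. Then*

$$\inf_{K\in\mathcal K_j}r(K,U)\le A_1+A_2r_*(U)$$

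*for every image, with $j=3$ if $k$ has compact support and $j=2$ if $k=e^{-\alpha s^2}ds$, $\alpha>0$.*

*Proof.* (i) For fixed $\tilde x$, the map $x_0\mapsto NL_K(x_0,\tilde x)$ is the filter (2.3) with profile $E[K(s,V(\tilde{\mathcal N})-\tilde x)]\,ds$. Moreover, $V(\tilde{\mathcal N})$ is independent of $(U(0),V(0))$.

(ii) Fix $\mathcal N$, and let $\pi_{\tilde x}$ be the law of $U(0)$ given $V(\tilde{\mathcal N})=\tilde x$. The density of $V(\mathcal N)$ is bounded, continuous, and positive. As a function of $x_0$, it is proportional to $\pi_{\tilde x}*\phi$. Take

$$K_h(z)=k_h(z_0)\,e^{-|\tilde z|^2/h^2},$$

where $k_h(s)=k([s-h,s+h])/(2h)$ in the first case and $k_h(s)=e^{-\alpha s^2}$ in the second. As $h\to0$, $NL_{K_h}(x)$ tends to the value at $x_0$ of the filter (2.3) for $(k,\pi_{\tilde x})$.

The difference $NL_{K_h}(x)-x_0$ is bounded in the first case and controlled by (2.2) in the second. By dominated convergence,

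$$\lim_{h\to0}r(K_h,U)=E\,r(k,\pi_{V(\tilde{\mathcal N})})\le A_1+A_2E\big(U(0)-E[U(0)\mid V(\mathcal N)]\big)^2 .$$

Now let $\mathcal N$ increase to $\mathbb Z^2$ and use martingale convergence. ∎

**2.3. Laws with a small Bayes risk.** Such a law must consist of narrow, well separated clusters. To quantify this, for $a\in\mathbb Z$ set $I_a=[a,a+1)$, $J_a=[a-1,a+2)$, and $q_a=\pi(I_a)$. Define the symmetric function

$$\Gamma_d(q,q')=\max_{0\le z\le d}\min\big(qe^{-z^2/2},\,q'e^{-(d-z)^2/2}\big).$$

Intervals of zero mass are omitted whenever their mass appears in a denominator.

LEMMA 2.3. *There is an absolute constant $C$ such that, for all $\pi$ and all integers $d\ge2$,*

$$\sum_a\frac1{\pi(J_a)}\iint_{J_a^2}(u-u')^2\,d\pi(u)\,d\pi(u')\le Cr_*(\pi), \tag{2.4}$$

$$\sum_a\Gamma_d(q_a,q_{a+d})\le Ce^{d}\,r_*(\pi). \tag{2.5}$$

*Proof.* Let $\hat u(x)$ be the Bayes estimate. If $x\in I_a$ and $u\in J_a$, then $\phi(x-u)\ge\phi(2)$. Thus

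$$r_*(\pi)\ge\phi(2)\sum_a\min_z\int_{J_a}(u-z)^2d\pi(u),$$

which gives (2.4).

Next set $p_a(x)=\int_{I_a}\phi(x-u)\,d\pi(u)$ and $e_a(x)=\int_{I_a}(u-\hat u(x))^2\phi(x-u)\,d\pi(u)$. One of $I_a$ and $I_{a+d}$ is at distance at least $1/2$ from $\hat u(x)$. Hence $\min(p_a,p_{a+d})\le4(e_a+e_{a+d})$, and $\sum_a\int\min(p_a,p_{a+d})\le8r_*(\pi)$.

On the other hand, for $0\le z\le d$ and $x\in[a+z,a+z+1]$, we have $p_a(x)\ge q_a\phi(z+1)$ and $p_{a+d}(x)\ge q_{a+d}\phi(d-z+1)$. Therefore $\int\min(p_a,p_{a+d})\ge\phi(1)e^{-d}\Gamma_d(q_a,q_{a+d})$. ∎

## 3. The original weights.

By Lemma 2.1, NL-means keeps most of the noise if $\beta_0$ is close to 1. Otherwise it overestimates the noise at every pixel of the window. We build a texture from a code whose rate is just below the capacity of the Gaussian channel. At the true noise level the code can be decoded, while at a slightly higher level it resembles an independent Gaussian field.

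THEOREM 3.1. *For every $\eta\in(0,1)$ there is an image $U$ with a finite range of dependence such that*

(i) *$E\big(U(0)-E[U(0)\mid V(\tilde{\mathcal N})]\big)^2\le\eta$ for some square window $\mathcal N$;*

(ii) *$r(K,U)\ge1-\eta$ for every $K\in\mathcal K_1$.*

For any image, taking $\mathcal N=\{0\}$ and $\alpha_0\to\infty$ gives a risk tending to 1, by Lemma 2.1. So Theorem 3.1 implies Theorem 1.2(i).

The proof uses three classical ideas: Shannon's random coding [4], Wyner's soft covering [17] (see also [3]), and the small relative entropy of the output of a good code with respect to the capacity-achieving output [12]. Here they have to be applied to all kernels at once.

**3.1. The texture.** Let $\bar\beta=\sqrt{1-\eta}$. Choose $A$ and $P$ so large that

$$\mathcal C:=\tfrac12\log(1+P)\ge4,\qquad E\chi\Big(\sqrt{\tfrac P{P+1}}\,N(0)\Big)\ge1-\frac\eta2,\quad\text{where }\chi(z)=\min(z^2,A). \tag{3.1}$$

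Define $\Delta>0$ by $3\Delta=\mathcal C-\frac12\log(1+\bar\beta P)$. A number $0<\delta\le\min(1,\Delta)$ will be fixed at the end.

Let $n=b^2$ be large, and let $M=\lceil e^{n(\mathcal C-\delta)}\rceil$. Draw $M$ arrays $\mathbf u_1,\dots,\mathbf u_M$ of size $b\times b$, with independent entries of law $\nu$, the centered Gaussian of variance $P$. They form the *codebook*.

We place these arrays on a random packing of squares. Make each pixel a seed independently with probability $1/R$. A seed $z$ proposes the $b\times b$ squares of the regular grid having a corner at $z$. A proposed square is kept if all its pixels are within distance $R$ of $z$ and strictly closer to $z$ than to any other seed. The kept squares, called *blocks*, are disjoint.

Let $d_1\le d_2$ be the distances from the origin to the two nearest seeds. The origin is covered if $d_1\le R-2b$ and $d_2>d_1+4b$. As $R\to\infty$, the pair $(d_1,d_2)/\sqrt R$ converges in law to the corresponding distances for a Poisson process. We can therefore choose $R$ so that the origin is covered with probability at least $1-1/n$.

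Given the codebook, fill each block with an independent, uniformly chosen codeword. Give the uncovered pixels independent values of law $\nu$. For a fixed codebook, the resulting field $U$ is a translation invariant, finite range function of independent variables. Let $S$ be the centered square of side $2b-1$.

LEMMA 3.2. *There is an estimate based on $V(S\setminus\{0\})$ and the codebook which equals $U(0)$ with probability tending to 1 as $n\to\infty$. Likewise, a uniformly chosen codeword can be recovered from its noisy version with probability tending to 1. Both probabilities include the draw of the codebook.*

*Proof.* Consider each of the $n$ squares $B\ni0$ of side $b$, and each index $j$. Place $\mathbf u_j$ on $B$, and accept the pair $(B,j)$ if

$$\sum_{t\in B\setminus\{0\}}\log\frac{\phi(V(t)-\mathbf u_j(t))}{(\nu*\phi)(V(t))}>n\Big(\mathcal C-\frac\delta2\Big)\quad\text{and}\quad\sum_{t\in B\setminus\{0\}}(V(t)-\mathbf u_j(t))^2\le2n .$$

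Condition on the packing and on the indices assigned to the blocks, with the origin covered. The true pair is accepted with probability tending to 1, by the law of large numbers.

If $j$ is not the index of a block meeting $B$, then $\mathbf u_j$ is independent of $V(B)$, and the exponential of the first sum has mean 1. The probability of accepting any such pair is at most $nMe^{-n(\mathcal C-\delta/2)}\to0$.

At most four blocks meet $B$, so at most $4n$ false pairs remain. For each of them $B$ is not a block. The vector $V-\mathbf u_j$ on $B\setminus\{0\}$ is then centered Gaussian, with coordinates of variance $2P+1\ge3$. A codebook entry occurs in at most five of these coordinates, so the covariance matrix has norm at most $10P+1$. By Gaussian concentration of the norm, the second test is passed with probability at most $e^{-cn}$.

Thus, with probability tending to 1, only the true pair is accepted. The second assertion follows from the same argument with $B$ known. ∎

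**3.2. The texture seen through the weights.** Let $Q$ denote the law of independent centered Gaussians of variance $P+1$, and set $\theta(\beta)=\beta P/(1+\beta P)$. For $\beta\in[0,\bar\beta]^n$ and $x\in\mathbb R^n$, let $m_{\beta,t}(x)$ be the average of the values $\mathbf u_j(t)$ with weights $\exp(-\frac12\sum_s\beta_s(\mathbf u_j(s)-x_s)^2)$.

LEMMA 3.3. *There is $c_1>0$, depending only on $P$ and $\bar\beta$, such that with probability tending to 1 the codebook satisfies*

$$Q\big\{x:\ |m_{\beta,t}(x)-\theta(\beta_t)x_t|>n^{-1/4}\big\}\le e^{-c_1n}\quad\text{for all }\beta\in[0,\bar\beta]^n\text{ and all }t. \tag{3.2}$$

*Proof.* Set

$$\ell(x,u)=\prod_s\frac{e^{-\beta_s(u_s-x_s)^2/2}}{\int e^{-\beta_s(v-x_s)^2/2}\,d\nu(v)} .$$

Under the probability $\ell(x,u)\,d\nu^n(u)$, the coordinate $u_s$ is Gaussian with mean $\theta(\beta_s)x_s$ and variance $P(1-\theta(\beta_s))$.

Consider one factor $\ell_1$, with parameter $\beta$ and with $x\sim Q$ and $u\sim\nu$ independent. Writing $\theta=\theta(\beta)\le P/(P+1)$, Gaussian integration gives

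$$E\,\ell_1\log\ell_1=\frac12\Big[\log(1+\beta P)-\theta+\theta^2\frac{P+1}P\Big]\le\mathcal C-3\Delta,$$

$$\Big(\sup_u\int\ell_1(x,u)\,dQ(x)\Big)^2=\frac{(1+\beta P)^2}{1+\beta P+\beta^2P(P+1)}\le\frac43 . \tag{3.3}$$

The function $(\beta,\zeta)\mapsto\log E\ell_1^{1+\zeta}$ is smooth near $[0,\bar\beta]\times\{0\}$ and vanishes at $\zeta=0$. Its derivative in $\zeta$ there is $E\ell_1\log\ell_1$. Hence, for some $\zeta\in(0,1]$ depending only on $P$ and $\bar\beta$, we have $M^{-\zeta}E\ell^{1+\zeta}\le e^{-\zeta\Delta n}$.

Let $f(u)$ be either 1 or a coordinate $u_t$ clipped to $[-n,n]$, and put

$$D_f(x)=\frac1M\sum_j\ell(x,\mathbf u_j)f(\mathbf u_j)-\int\ell(x,u)f(u)\,d\nu^n(u),\qquad\Psi=\int|D_f|\,dQ .$$

Independent centered variables satisfy $E|\sum Z_j|^{1+\zeta}\le2\sum E|Z_j|^{1+\zeta}$ [16]. It follows that $E\Psi\le Cne^{-\zeta\Delta n/2}$.

By (3.3), replacing one codeword changes $\Psi$ by at most $D=2n(4/3)^{n/2}/M$. Since $M\ge e^{3n}$, the bounded differences inequality [10] gives, for large $n$,

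$$\Pr(\Psi>E\Psi+e^{-n})\le\exp\big(-2e^{-2n}/(MD^2)\big)\le\exp(-e^{n/2}).$$

We may therefore take a union bound over the $n+1$ functions $f$ and over a grid of mesh at most $n^{-2}$ in $[0,\bar\beta]^n$. With probability tending to 1, we also have $\max_j|\mathbf u_j|^2\le Cn$.

Fix such a codebook, a grid point $\beta$, and a position $t$. By Markov's inequality and a chi-square tail bound, outside a set of $Q$-measure $e^{-c_1n}$ we have $|x|^2\le2(P+1)n$ and $|D_f(x)|\le n^{-2}$ for the two relevant functions $f$. The constant $c_1$ does not depend on $\delta$. Clipping leaves the codewords unchanged and changes the Gaussian mean by $O(n^{-2})$. Thus $m_{\beta,t}(x)=\theta(\beta_t)x_t+O(n^{-3/2})$.

Finally, for these $x$, moving each $\beta_s$ by at most $n^{-2}$ multiplies every weight by $1+O(1/n)$. Both $m_{\beta,t}(x)$ and $\theta(\beta_t)x_t$ then move by $O(n^{-1/2})$. ∎

*Proof of Theorem 3.1.* Choose deterministic codebooks, for $n\to\infty$, such that (3.2) holds and both error probabilities in Lemma 3.2 tend to 0. By the law of large numbers, we may also require that the empirical law of their entries tends to $\nu$, with bounded fourth moments. The same is then true of the law of $U(0)$. Clipping the estimate of Lemma 3.2 at a large fixed level proves (i) for large $n$.

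Let $X=\mathbf u_J+N$ be a noisy block. Its relative entropy with respect to $Q$ is

$$n\mathcal C-I(J;X)+\frac{E|X|^2}{2(P+1)}-\frac n2 .$$

Fano's inequality [4] gives $I(J;X)\ge(1-o(1))\log M$ for the mutual information. The relative entropy is therefore at most $2\delta n$ for large $n$. At most nine blocks meet $S$. By conditioning on the packing and using convexity, the relative entropy of $V(S)$ with respect to $Q$ is at most $18\delta n$. Applying data processing to the indicator of a set $F$ with $Q(F)\le ne^{-c_1n}$, we get

$$\Pr(V(S)\in F)\le\frac{18\delta n+\log2}{c_1n-\log n}\le\frac{20\delta}{c_1}. \tag{3.4}$$

Now let $K\in\mathcal K_1$. If $\beta_0\ge\bar\beta$, then (ii) follows from (2.2). Otherwise all $\beta_t\le\bar\beta$, where we set $\beta_t=0$ outside the window.

In the expectations defining $\bar u_\beta(x)$, condition on the packing. The factor $e^{-H}$ splits over the independent blocks and uncovered pixels, and only the factor containing the origin affects the conditional mean. Hence $\bar u_\beta(x)$ is a convex combination of $\theta(\beta_0)x_0$ and of $n$ quantities $m_{\beta,t}$, one for each square containing the origin. By (3.2), (3.4), and (2.1),

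$$\Pr\big(|NL_K-aV(0)|>n^{-1/4}\big)\le\frac{20\delta}{c_1},\qquad a=\beta_0+(1-\beta_0)\theta(\beta_0)\in[0,1].$$

The variable $aV(0)-U(0)$ tends in law to a centered Gaussian of variance $a^2+(1-a)^2P\ge P/(P+1)$. Since $\chi$ is bounded and Lipschitz, its expectation converges uniformly in $a\in[0,1]$. By (3.1),

$$r(K,U)\ge1-\frac\eta2-\frac{20A\delta}{c_1}-o(1),$$

uniformly in $K$. Take $\delta\le c_1\eta/(80A)$, and then take $n$ large. ∎

On this texture, the conditional expectation in [2, Theorem 5.6] removes almost all the noise. The algorithm of [2, section 5.1] removes almost none.

## 4. Gaussian weights with a free central coefficient.

In $\mathcal K_2$ one can compare the surrounding pixels strictly and the central pixels loosely. By Lemma 2.2, it suffices to study the scalar filter $T(x)=\beta x+(1-\beta)\bar u_\beta(x)$. It leaves a noise residue $\beta^2$, so $\beta$ must be small. But a very small $\beta$ erases rare grey levels. From now on, $L$ is a large parameter with $L^2\sim2\log(1/\varepsilon)$.

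**4.1. Rare dots.**

PROPOSITION 4.1. *Let $\pi$ be proportional to $\delta_0+q\delta_{2L}$, with $q=L^{-6}\log^3L$. Then $r_*(\pi)\le4L^2e^{-L^2/2}$, and the risk of $T$ is at least $(9-o(1))L^{-4}\log^2L$, uniformly in $\beta\in[0,1)$.*

*Proof.* Thresholding at $L$ gives the first bound. Fix $0<\mu<3$. If $\beta\ge\mu L^{-2}\log L$, the risk is at least $\mu^2L^{-4}\log^2L$ by (2.2).

Otherwise, let $|x-2L|\le1$. In $\bar u_\beta(x)$, the ratio of the weight of $2L$ to the weight of 0 is at most

$$qe^{\beta(2L+1)^2/2}\le qL^{2\mu+o(1)}\to0.$$

Thus $T(x)\le L$ for these $x$, and the risk is at least $cqL^2=cL^{-4}\log^3L$. Let $\mu\to3$. ∎

**4.2. A matching choice of the parameter.**

PROPOSITION 4.2. *Let $\mu>3$ and $\beta=\mu L^{-2}\log L$. There is $c>0$ such that, for large $L$ and all $\pi$,*

$$\iint(\bar u_\beta(u+t)-u)^2\phi(t)\,dt\,d\pi(u)\le L^{-4-c}+e^{(1/2-c)L^2}r_*(\pi).$$

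*Proof.* Let $w(t)=e^{-\beta t^2/2}$, and let $\pi_x$ be the probability proportional to $w(u'-x)\,d\pi(u')$. By Jensen's inequality, it suffices to bound the mean of $\int(u'-u)^2d\pi_{u+t}(u')$.

For $R\ge|t|$ and $D\ge R>0$, we claim that

$$\int d\pi(u)\int_{|u'-u|\ge D}(u'-u)^2\,d\pi_{u+t}(u')\le2\sum_{j\ge0}(D+(j+1)R)^2\,\frac{w(D+(j-1)R)}{w(2R)} . \tag{4.1}$$

The normalizing factor of $\pi_{u+t}$ is at least $w(2R)\,\pi([u-R,u+R])$. For fixed $u'$, the condition $D+jR\le|u-u'|<D+(j+1)R$ defines two intervals of length $R$. On each of them, $\int d\pi(u)/\pi([u-R,u+R])\le1$. Integrating first in $u$ and then in $u'$ proves the claim.

Fix $\delta>0$ with $\mu(1-2\delta)>3$. If $|t|>\delta L$, take $R=|t|$ and $D=4R$. Since $\beta R^2\ge1$ for large $L$, the total over all pairs $(u,u')$ is at most $Ct^2$. These values of $t$ contribute at most $e^{-cL^2}$.

If $|t|\le\delta L$, take $R=\delta L$ and $D=(2-\delta)L$. The series in (4.1) is bounded by a constant times its first term, hence by $CL^{2-2\mu(1-2\delta)}$. The exponent is less than $-4$.

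It remains to treat $|u'-u|<D$. For $u\in I_a$, the normalizing factor of $\pi_{u+t}$ is at least $L^{-\mu}\pi(J_a)$. By (2.4), the values $u'\in J_a$ contribute at most $CL^\mu r_*(\pi)$. For $2\le d=|a-a'|\le D+1$,

$$q_a\,\pi_{u+t}(I_{a'})\le L^\mu\min(q_a,q_{a'})\le L^\mu e^{d^2/8}\Gamma_d(q_a,q_{a'}).$$

By (2.5), these pairs contribute at most $e^{D^2/8+O(L)}r_*(\pi)$. Since $D^2/8=(1-\delta/2)^2L^2/2$, the result follows. ∎

*Proof of Theorem 1.2*(ii). We have $T(u+t)-u=\beta t+(1-\beta)(\bar u_\beta(u+t)-u)$. For any $\eta>0$, Proposition 4.2 therefore bounds the scalar risk by

$$(1+\eta)\beta^2+(1+\eta^{-1})\big(L^{-4-c}+e^{(1/2-c)L^2}r_*(\pi)\big).$$

Apply Lemma 2.2(ii) with $\varepsilon=e^{-L^2/2}$. As $\eta>0$ and $\mu>3$ are arbitrary, $\mathcal R_2(\varepsilon)\le(9+o(1))L^{-4}\log^2L$. Proposition 4.1 and Lemma 2.2(i), with $\varepsilon=4L^2e^{-L^2/2}$, give the matching lower bound. In both cases $L^2\sim2\log(1/\varepsilon)$ and $\log L\sim\frac12\log\log(1/\varepsilon)$. ∎

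## 5. Arbitrary weights.

On a constant image, the error of the filter (2.3) is $-W'/W$ evaluated at the noise. A good profile must therefore make $W$ very flat near the origin. It must also make $W$ fall quickly farther away, so that distinct grey levels are not mixed. Positivity of the profile limits how well both can be done, and the extremal profile is a Gaussian quadrature rule.

**5.1. A quadrature profile.** Combining Mehler's expansion with rescaled Gauss–Hermite nodes is a known device in kernel quadrature; see Karvonen and Särkkä [8]. The classical facts below can be found in [14, 15].

The orthonormal Hermite functions $\psi_n$ satisfy $|\psi_n|\le1$ and $\|\psi_n'\|_\infty+\|\psi_n\|_1\le C(n+1)$. For $0<\rho<1$, Mehler's formula reads

$$\sum_{n\ge0}\rho^n\psi_n(y)\psi_n(z)=\frac1{\sqrt{\pi(1-\rho^2)}}\exp\Big(-\frac{(1+\rho^2)(y^2+z^2)-4\rho yz}{2(1-\rho^2)}\Big).$$

Take $\rho^2=2-\sqrt3$, $h_n(s)=\psi_n(3^{-1/4}s)$, and $\tilde h_n(t)=\psi_n(3^{1/4}t/\sqrt2)$. The formula becomes

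$$e^{-t^2/4}\phi(t-s)=c_0\sum_n\rho^n\tilde h_n(t)h_n(s),\qquad c_0>0.$$

Hence, for an even finite profile $k$ and a constant $A$,

$$e^{-t^2/4}(W(t)-A)=c_0\sum_{n\ge0}\rho^ne_n\tilde h_n(t),\qquad e_n=\int h_n\,dk-A\int h_n\,ds. \tag{5.1}$$

Each $h_n$ is a polynomial of degree $n$ times $\omega(s)=e^{-s^2/(2\sqrt3)}$. Let $s_1<\dots<s_m$ and $\omega_1,\dots,\omega_m>0$ be the nodes and weights of the Gauss rule for $\omega(s)\,ds$. The rule is symmetric and exact up to degree $2m-1$. By its remainder formula, it never overestimates an even moment. Moreover, $s_m^2\le4\sqrt3\,m$ and $s_m^2\sim4\sqrt3\,m$.

Put $\tau_*=\tau(\gamma)<1$ and

$$m=\Big\lfloor\frac{\tau_*^2L^2}{4\sqrt3}\Big\rfloor,\qquad k_L=\sum_{j=1}^m\frac{\omega_j}{\omega(s_j)}\,\delta_{s_j}.$$

By (1.4),

$$s_m\le\tau_*L,\qquad s_m\sim\tau_*L,\qquad e^{-\gamma L^2/4}\le\rho^{2m}\le Ce^{-\gamma L^2/4}. \tag{5.2}$$

LEMMA 5.1. *For large $L$, the function $W$ associated with $k_L$ satisfies, for all $t$,*

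$$|W(t)-1|+|W'(t)|\le CL^4(1+|t|)\,e^{(t^2-\gamma L^2)/4},\qquad W(t)\le CL\,e^{-(|t|-\tau_*L)_+^2/2}.$$

*In particular, $\frac12\le W(t)\le2$ for $|t|\le\sqrt\gamma L-1$.*

*Proof.* At the nodes, $\omega^{-1/m}\le e^2$. The function $\omega^{1/m-1}$ is an even power series with positive coefficients, so the rule does not overestimate its integral against $\omega$. Thus $k_L(\mathbb R)\le e^2\int\omega^{1/m}ds\le CL$, which gives the second bound.

In (5.1) with $A=1$, we have $e_n=0$ for $n<2m$ and $|e_n|\le Cn$ for $n\ge2m$. Summing the series and its derivative, and using (5.2), gives the first bound. ∎

**5.2. The upper bound.** The function $\tau$ comes from the following inequality. It compares the confusion of two grey levels by the filter with their confusion by the Bayes estimate.

LEMMA 5.2. *Let $\varepsilon=e^{-L^2/2}$, $q,q',d\ge0$, and $|t|\le\sqrt\gamma L$. Then*

$$e^{-t^2/2}\min\big(q,\ q'e^{-(d-|t|-\tau_*L)_+^2/2}\big)\le\varepsilon^\gamma q'+\varepsilon^{\gamma-1}\Gamma_d(q,q').$$

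*Proof.* We may assume $q,q'>0$. Write $|t|=\theta L$, and write the minimum as $q'\varepsilon^{\lambda^2}$ with $\lambda\ge0$. Then

$$q\ge q'\varepsilon^{\lambda^2},\qquad d\le(\tau_*+\theta+\lambda)L,$$

and the left side of the inequality is $q'\varepsilon^{\lambda^2+\theta^2}$. There is nothing to prove unless $\lambda<\lambda':=\sqrt{\gamma-\theta^2}$.

In that case set $z_1=\sqrt{1-\lambda'^2}$ and $z_2=\sqrt{z_1^2+\lambda^2}$. Since $\sqrt{z_1^2+\lambda^2}-\lambda$ decreases with $\lambda$,

$$z_1-\theta+z_2-\lambda\ge z_1-\theta+1-\lambda'=f_\gamma(\lambda')\ge\tau_* .$$

Hence $d\le(z_1+z_2)L$, and some $z\in[0,d]$ satisfies $z\le z_1L$ and $d-z\le z_2L$. This gives $\Gamma_d(q,q')\ge q'\varepsilon^{z_2^2}=\varepsilon^{1-\gamma}q'\varepsilon^{\lambda^2+\theta^2}$. ∎

THEOREM 5.3. *Let $\varepsilon=e^{-L^2/2}$. For large $L$ and all $\pi$,*

$$r(k_L,\pi)\le e^{CL}\big(\varepsilon^\gamma+\varepsilon^{\gamma-1}r_*(\pi)\big),$$

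*where $C$ is an absolute constant.*

*Proof.* Write $x=u+t$, with $u\in I_a$. Since $k_L$ is supported in $[-L,L]$, we have $|T(x)-x|\le L$. The noise values $|t|>\sqrt\gamma L-3$ therefore contribute at most $e^{CL}\varepsilon^\gamma$. Assume from now on that $|t|\le\sqrt\gamma L-3$.

Split $\pi$ into its restrictions to $J_a$ and to the complement. Then $T(x)$ is a convex combination $(1-\Omega)T_1+\Omega T_2$ of the two corresponding filters. Both are within $2L$ of $u$, so

$$(T(x)-u)^2\le(T_1-u)^2+4L^2\Omega .$$

For $u'\in J_a$, we have $|x-u'|\le|t|+2\le\sqrt\gamma L-1$. By (2.3) and Lemma 5.1,

$$(T_1-u)^2\le\frac C{\pi(J_a)}\int_{J_a}(u'-u)^2d\pi(u')+e^{CL}e^{t^2/2}\varepsilon^\gamma .$$

By (2.4), the integral of this against $\phi(t)\,dt\,d\pi(u)$ is at most $Cr_*(\pi)+e^{CL}\varepsilon^\gamma$.

The denominator in (2.3) is at least $q_a/2$. Writing $d=|a-a'|$, Lemma 5.1 gives

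$$q_a\Omega\le CL\sum_{a':\ d\ge2}\min\big(q_a,\ q_{a'}e^{-(d-1-|t|-\tau_*L)_+^2/2}\big).$$

Summed over $a$, the terms with $d>4L$ are at most $CL\sum_{d>4L}e^{-(d-2L)^2/2}\le\varepsilon$. In the other terms, replacing $d-1$ by $d$ costs a factor $e^{CL}$. Multiply them by $\phi(t)$ and apply Lemma 5.2. Then sum over $a$ and $d\le4L$ by (2.5), and integrate over the range of $t$, whose length is less than $2L$. The result is at most $e^{CL}(\varepsilon^\gamma+\varepsilon^{\gamma-1}r_*(\pi))$. ∎

**5.3. The lower bound.** The extremal image is a constant background with rare bright and dark dots. Fix $g\in(\gamma,0.51]$, let $\lambda$ minimize $f_g$, and set

$$q=e^{-\lambda^2L^2/2},\qquad d=(1+\sqrt{1-\lambda^2})L,\qquad\pi=\frac{\delta_0+q\delta_d+q\delta_{-d}}{1+2q}.$$

THEOREM 5.4. *For large $L$, this law satisfies $r_*(\pi)\le32L^2e^{-L^2/2}$, while every profile satisfies*

$$r(k,\pi)\ge\tfrac12e^{-gL^2/2-L}.$$

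The profile may depend on $\pi$, so it could use the dots to cancel its error on the background. The first two steps of the proof exclude this. The next two show that $W$ must then be flat. The last is an argument of Chebyshev–Markov–Stieltjes type [14]: flatness forces $k$ to have mass near or beyond the last quadrature node, and this mass erases the dots.

*Proof.* Thresholding at $\pm L$ fails with probability at most $e^{-L^2/2}+qe^{-(d-L)^2/2}=2e^{-L^2/2}$, and its error is at most $4L$. This bounds $r_*(\pi)$.

Put $\xi=\sqrt{g-\lambda^2}\,L$, $t_0=\sqrt g\,L$, and $\mathcal E(t)=e^{(t^2-gL^2)/4}$. Then $d-\xi=(\tau(g)+\lambda)L$. The appendix gives $0.6\le\lambda\le0.63$ and $\tau(g)\le0.826$. Hence

$$\begin{gathered}e^{-0.2L^2}\le q\le e^{-0.18L^2},\qquad 0.32L\le\xi\le0.39L,\qquad0.7L\le t_0\le0.72L,\\ d\ge1.77L,\qquad d-\xi\le1.456L,\qquad d-2\xi\le1.136L .\end{gathered} \tag{5.3}$$

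We need two facts valid for every profile. First,

$$|z|\phi(z)\le\phi(z-1)+\phi(z+1),\quad\text{so that}\quad|W'(t)|\le W(t-1)+W(t+1). \tag{5.4}$$

Second, $e^{t^2/2}W(t)$ is the Laplace transform of a positive measure and is therefore log-convex. For $0\le\theta\le1$, this means

$$W((1-\theta)y+\theta z)\le W(y)^{1-\theta}W(z)^\theta e^{\theta(1-\theta)(z-y)^2/2}. \tag{5.5}$$

Suppose that some profile violates the theorem. Since $\pi$ is symmetric, the reflected profile has the same risk. The filter of the sum of the two profiles is a pointwise convex combination of their filters, so its risk is at most twice as large. We may thus assume that

$$k\text{ is even},\qquad r(k,\pi)\le e^{-gL^2/2-L},\qquad\max_{|t|\le\xi+1}W(t)=1 .$$

The last condition is a normalization. All estimates below are uniform in $k$.

*Step 1: $W$ is small near $d$.* Since $q\phi(\xi)=\phi(0)e^{-gL^2/2}$, there are $\xi_1,\xi_2\in[\xi-1,\xi]$ such that $T(x)\ge d-1$ at $x=d-\xi_1$ and at $x=d+\xi_2$. At these points,

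$$\int(x+s-d+1)\,p(x+s)\,k(ds)\ge0 .$$

Let $p_1(y)=\phi(y)+q\phi(y+d)$. For $y\ge d-2$, we have $p_1(y)\le2e^{2d-d^2/2}\phi(y-d)\le q\phi(y-d)$. Consequently, for all $y$,

$$(1+2q)(y-d+1)p(y)\le-p_1(y)+q(2|y-d|+3)\phi(y-d).$$

Integrate this with $y=x+s$. By (5.4) and the normalization, $W(x)+qW(x+d)\le7q$. Thus

$$W(d-\xi_1)\le7q,\qquad W(d+\xi_2)\le7q,\qquad W(2d-\xi_1)\le7. \tag{5.6}$$

*Step 2: the dots hardly affect the background.* By (5.5), $W\le7qe^{\xi^2/2}\le1$ on $[d-\xi_1,d+\xi_2]$. The intervals $[\xi,d-\xi_1]$ and $[d+\xi_2,2d-\xi_1]$ have length at most $1.14L$. On each of them, $W$ is at most $7q$ at one end and at most 7 at the other. Since

$$\max_\theta\,[0.65\,\theta(1-\theta)-0.18\,\theta]<0.085,$$

inequality (5.5) gives $W\le7e^{0.085L^2}$ on all of $[0,2d-\xi]$.

For $0\le t\le t_0$, set

$$\Theta(t)=q\max_{|s|\le1}\,[W(d+t+s)+W(d-t+s)].$$

By (5.3), all the arguments lie in $[0,2d-\xi]$. If $t\le\xi-2$, then $\Theta(t)\le2q$, while $\mathcal E(t)\ge e^{-0.1275L^2}$. If $t\ge\xi-2$, then $\Theta(t)\le14q^{1/2}e^{-0.005L^2}$, while $\mathcal E(t)\ge q^{1/2}e^{-\xi}$. In both cases,

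$$\Theta(t)\le e^{-cL^2}\mathcal E(t). \tag{5.7}$$

*Step 3: $W$ is flat.* By (2.3), (5.4), and the evenness of $W$,

$$|W'(t)|\le|T(t)|\,(W(t)+\Theta(t))+(d+2)\Theta(t),\qquad0\le t\le t_0 .$$

The risk on the background gives $\int T^2\phi\le2e^{-gL^2/2-L}$. By the Cauchy–Schwarz inequality, $\int_0^t|T|\le C\sqrt L\,e^{-L/2}\mathcal E(t)$. Using (5.7), we obtain

$$|W(t)-W(0)|\le o(1)\Big(1+\max_{[0,t_0]}W\Big)\mathcal E(t).$$

On this interval $\mathcal E\le1$. Also $W(0)\le1$, and $W$ takes the value 1 in $[0,\xi+1]$. It follows that

$$A:=W(0)=1-o(1),\qquad W(t)\le2,\qquad|W(t)-A|\le\mathcal E(t)\quad\text{for }|t|\le t_0. \tag{5.8}$$

*Step 4: $k$ is almost a quadrature rule.* Let $S=d-\xi_1$. Let $k_1$ be the restriction of $k$ to $[-S,S]$, and let $W_1$ be its associated function. If $|t|\le S<|s|$, then $\phi(t-s)\le\phi(|s|-S)$. Hence

$$0\le W(t)-W_1(t)\le2W(S)\le14q\le\mathcal E(t)\qquad\text{for }|t|\le S .$$

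For $t_0\le t\le S$, we use (5.5), (5.6), (5.8), and $S-t_0\le0.8L$ to get

$$W(t)\le7\exp\Big\{(t-t_0)\Big[\frac{S-t}2-\frac{0.18L^2}{S-t_0}\Big]\Big\}\le7e^{(t-t_0)t_0/2}\le7\mathcal E(t).$$

For $t\ge S$, we have $W_1(t)\le W_1(S)\le1$. Since $\mathcal E\ge1$ beyond $t_0$, these bounds and (5.8) give $|W_1-A|\le8\mathcal E$ on all of $\mathbb R$.

Now apply (5.1) to $k_1$. Its left side is bounded by $8e^{-gL^2/4}$. Integrating against $\tilde h_n$ and using (5.2) and $g>\gamma$, we find

$$|e_n|\le C(n+1)\rho^{-n}e^{-gL^2/4}\le e^{-cL^2}\qquad\text{for }n<2m. \tag{5.9}$$

*Step 5: the last node.* Let $\Pi$ be a polynomial of degree $m-1$ vanishing at $s_1,\dots,s_{m-1}$, with $\int\Pi^2\omega=1$. Set

$$F(s)=(s-s_m+1)\,\Pi(s)^2\omega(s).$$

The polynomial $(s-s_m)\Pi^2$ has degree $2m-1$ and vanishes at every node. By exactness of the rule, $\int F=1$.

The function $\Pi\omega^{1/2}$ is a unit vector in the span of the first $m$ Hermite functions, dilated by a fixed factor. Their uniform bound gives $\Pi^2\omega\le Cm$, and their three-term recurrence gives $\int s^2\Pi^2\omega\le Cm$. Thus $\|F\|_1\le CL$, and $F=\sum_{n<2m}F_nh_n$ with $|F_n|\le CL$. By (5.8) and (5.9),

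$$\int F\,dk_1=A+\sum_{n<2m}F_ne_n\ge\frac12 .$$

But $F\le0$ to the left of $s_m-1$, and $F\le CL^3$ on $[-S,S]$. Therefore $s_m-1\le S$ and $k([s_m-1,S])\ge cL^{-3}$. This implies

$$W(S)\ge cL^{-3}\phi(S-s_m+1),\qquad0\le S-s_m+1=(\lambda+\tau(g)-\tau_*+o(1))L .$$

Since $\tau(g)<\tau_*$, we get $W(S)\ge qe^{cL^2}$, which contradicts (5.6). ∎

*Proof of Theorem 1.2*(iii). Theorem 5.3 and Lemma 2.2(ii) give

$$\mathcal R_3(\varepsilon)\le\varepsilon^\gamma e^{C\sqrt{\log(1/\varepsilon)}}.$$

Theorem 5.4 and Lemma 2.2(i), with $\varepsilon=32L^2e^{-L^2/2}$, give $\mathcal R_3(\varepsilon)\ge\varepsilon^{g+o(1)}$ for every $g\in(\gamma,0.51]$. Let $g\to\gamma$. ∎

## 6. Discussion and comparison.

**6.1. The central pixel.** Table 1 collects the results.

TABLE 1. *Worst risk of the best kernel, in the large image limit, over images with Bayes risk at most $\varepsilon$. The noise variance is 1.*

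| Weights | Guaranteed risk | Image giving the lower bound |
|---|---|---|
| Original, $\mathcal K_1$ | $1$ | coded texture |
| Free Gaussian coefficients, $\mathcal K_2$ | $(\frac9{16}+o(1))\big(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\big)^2$ | bright dots |
| Arbitrary, $\mathcal K_3$ | $\varepsilon^{\gamma+o(1)}$, $\gamma\approx0.506$ | bright and dark dots |

The upper bounds in the last two rows keep the usual Gaussian weights on the surrounding pixels, with a large window and a small $h$. Only the comparison of the central pixels is changed. The lower bound in the last row shows that no other change in the kernel can improve the exponent.

Most of the gain is already obtained with a hard threshold on the central difference. For the profile $k=\mathbf 1_{[-\tau L,\tau L]}\,ds$ and for $|t|\le\tau L$,

$$|W(t)-1|+|W'(t)|\le Ce^{-(\tau L-|t|)^2/2}\le Ce^{(t^2-\frac23\tau^2L^2)/4}.$$

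The proof of Theorem 5.3 therefore applies with $\kappa$ replaced by $2/3$ in (1.4). It gives an upper bound with exponent approximately $0.48$.

**6.2. Beyond averages.** The nonlocal mean does contain the information needed for optimal denoising. By (2.1),

$$x_0+\frac{NL_K(x)-x_0}{1-\beta_0}=\bar u_\beta(x),$$

and the right side tends to $E[U(0)\mid V(\mathcal N)=x]$ as all $\beta_t\to1$. This is an empirical Bayes correction of the kind proposed in [11]. It subtracts from the noisy image an amplified copy of the method noise $x_0-NL_K(x)$, and so gives the noisy pixel a negative weight. Theorem 1.2 measures the cost of requiring the estimate to be a single nonnegative average with weights given by window differences.

## Appendix.

We verify the numerical bounds used above. For $0\le\lambda<\sqrt g<1$,

$$f_g'(\lambda)=-1-\frac\lambda{\sqrt{1-\lambda^2}}+\frac\lambda{\sqrt{g-\lambda^2}},\qquad f_g''(\lambda)=\frac{g^{-1/2}}{(1-\lambda^2/g)^{3/2}}-\frac1{(1-\lambda^2)^{3/2}}>0 .$$

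For $g\in[0.5,0.51]$,

$$f_g'(0.6)\le-1.75+\frac{0.6}{\sqrt{0.14}}<0,\qquad f_g'(0.63)\ge-1.812+\frac{0.63}{\sqrt{0.1131}}>0 .$$

The minimizer therefore lies in $[0.6,0.63]$.

We have $f_{0.5}(0.6)=0.8258\ldots$ and $f_{0.5}'(0.6)=-0.146\ldots$, so convexity gives $0.821\le\tau(0.5)\le0.826$. In particular, $\tau(g)\le0.826$ for $g\ge0.5$. Also $\tau(0.51)\le f_{0.51}(0.62)<0.811$. Since $\kappa=0.7603\ldots$, it follows that $\kappa\tau(0.5)^2>0.5$ and $\kappa\tau(0.51)^2<0.51$. Hence $0.5<\gamma<0.51$.
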